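# Minimax Rates for Kernel Conditional Density Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional density operator (CDO) of Schuster, Mollenhauer, Klus and Muandet turns a conditional mean embedding into a conditional density. Their main theorem is a population identity and gives no error bound for the estimator. We prove a finite sample oracle inequality for the clipped CDO that holds for every bounded conditional density and every covariate distribution. Under the hypotheses of their theorem, and on a scale of weaker and stronger ones, it yields convergence rates in both the number of observations and the number of reference points. For Sobolev kernels we prove lower bounds that match up to constants, so the CDO is minimax optimal. The optimal exponent has a phase transition. We also determine the minimax rate when the operator is applied to a worst-case input distribution.

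## 1 Introduction

A conditional density describes a response in more detail than a regression function does. Kernel methods represent a conditional distribution by its conditional mean embedding (CME) in a reproducing kernel Hilbert space (RKHS) (Song et al., 2009), and optimal learning rates for the CME are known (Li et al., 2022a). Passing from the embedding to a density is an ill-posed problem, however, so these rates do not settle how well the density can be learned.

Schuster et al. (2020) compose the CME with the inverse of the covariance operator of a reference measure. Their Theorem 4.1 states that the resulting *conditional density operator* maps the embedding of an input distribution to the induced output density. It has two regularity hypotheses: the output density lies in the output RKHS $F$, and conditional expectation maps $F$ into the input RKHS $H$. Their finite sample bound covers only unconditional densities, and they leave error bounds for the CDO open. Later rates for related estimators (Della Vecchia et al., 2025; Germain, 2026) require the density to lie in an RKHS on the product space.

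We determine how well the density can be estimated under the two original hypotheses. Suppose there are $N$ observations and $M$ reference points, and that the input and output kernels have eigenvalues $O(i^{-a})$ and $O(j^{-b})$. Then the mean integrated squared error of the clipped CDO is at most of order

$$
N^{-\frac{1}{1+1/b+\gamma}}+M^{-\frac{b}{b+1}},\qquad 
\gamma=\min\Big\{\frac{2+1/b}{a},\ \frac{2}{a-1}\Big\}. \tag{1}
$$

For Sobolev kernels, no estimator based on the same samples does better. For arbitrary bounded kernels, (1) gives the dimension-free rate $N^{-1/5}+M^{-1/2}$.

Our contributions are *(i)* an oracle inequality that needs neither RKHS hypothesis, *(ii)* rates on a scale of regularity classes that includes (1) and densities outside $F$, *(iii)* rates that hold uniformly over input distributions, and *(iv)* matching lower bounds without logarithmic gaps. Section 2 fixes notation and Section 3 treats density reconstruction. Section 4 contains the main results, which Section 5 compares with earlier work. Longer proofs are in the supplementary material.

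## 2 Preliminaries

**Kernels and data.** Let $\mathbb X,\mathbb Y$ be standard Borel spaces. Let $k,\ell$ be nonzero measurable kernels on them, bounded by $1$, with separable RKHSs $H,F$ and feature maps $\phi,\psi$. Fix a reference probability measure $\rho$ on $\mathbb Y$. The covariate $X$ has law $\pi$. Given $X=x$, the response $Y$ has a jointly measurable $\rho$-density $p_x=p(\cdot\mid x)$. We observe $N$ independent copies $(X_i,Y_i)$ and, independently, an i.i.d. sample $Z_1,\dots,Z_M$ from $\rho$. The following is assumed throughout.

**Assumption 1 (Bounded density).** We have $0\le p\le D$ for a known $D\ge1$.

For a probability measure $P$ on $\mathbb X$, put

$$
\mu_P=\int\phi\,dP,\qquad p_P=\int p_x\,dP(x),\qquad \nu_P=\int\psi\,p_P\,d\rho .
$$

A subscript $x$ stands for $P=\delta_x$. The covariance operators are $C_X=\int\phi\otimes\phi\,d\pi$ and $C_\rho=\int\psi\otimes\psi\,d\rho$. Their sample versions are $\hat C_X$ and $\hat C_\rho$, and $\hat C_{YX}=N^{-1}\sum_i\psi(Y_i)\otimes\phi(X_i)$. We write $\|\cdot\|_\rho$ for the norm of $L_2(\rho)$, and $\|\cdot\|_{S_q}$ for the Schatten norm, the $\ell_q$ norm of the singular values.

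**Regularization.** For $\beta>0$ let $W=(C_\rho+\beta)^{-1/2}$. The effective dimension and the maximal leverage are

$$
\mathcal N_\rho(\beta)=\operatorname{tr}C_\rho(C_\rho+\beta)^{-1}=\int\|W\psi\|_F^2\,d\rho,\qquad
\Lambda_\rho(\beta)=\sup_y\|W\psi(y)\|_F^2 .
$$

They satisfy $\mathcal N_\rho(\beta)\le\Lambda_\rho(\beta)\le1/\beta$.

Let $S:F\to L_2(\rho)$ be the inclusion, so that $C_\rho=S^*S$. Let $(f_j)$ be an orthonormal basis of $L_2(\rho)$ with $SS^*f_j=\eta_jf_j$. The functions $g_j=\eta_j^{-1/2}S^*f_j$ with $\eta_j>0$ are orthonormal eigenvectors of $C_\rho$. The approximation error of $f\in L_2(\rho)$ is

$$
\Delta_\beta(f)=\min_{u\in F}\big\{\|u-f\|_\rho^2+\beta\|u\|_F^2\big\}=\sum_j\frac{\beta}{\eta_j+\beta}\langle f,f_j\rangle_\rho^2 . \tag{2}
$$

The minimizer is $u=(C_\rho+\beta)^{-1}S^*f$.

For $0<s\le1$ put $\|f\|_{[s]}^2=\sum_j\langle f,f_j\rangle_\rho^2/\eta_j^{s}$, with $0/0=0$. Then $\|f\|_{[1]}$ is the least $F$-norm of a representative of $f$. The bound $\beta/(\eta+\beta)\le(\beta/\eta)^s$ and Hölder's inequality give

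$$
\Delta_\beta(f)\le\beta^s\|f\|_{[s]}^2,\qquad \|g\|_{[s]}\le\|g\|_\rho^{1-s}\|g\|_F^s\quad(g\in F). \tag{3}
$$

On the input side we define $\mathcal N_X(\alpha)$, $\Lambda_X(\alpha)$ and eigenpairs $(\lambda_i,e_i)$ in the same way.

**The estimator.** The empirical CDO of Schuster et al. is

$$
\hat{\mathcal A}=(\hat C_\rho+\beta)^{-1}\hat C_{YX}(\hat C_X+\alpha)^{-1}.
$$

For computation they restrict the first factor to the span of $\psi(Z_1),\dots,\psi(Z_M)$, and they leave the effect of this step open. Let $\Pi$ be the orthogonal projection onto that span. We define $\hat p_P$ as either $\hat{\mathcal A}\mu_P$ or $\Pi\hat{\mathcal A}\mu_P$, clipped pointwise to $[0,D]$. All our bounds for $\hat p_P$ hold for both choices.

We study the integrated risk and the risk at the worst input distribution:

$$
\mathcal R=\mathbb E\int\|\hat p_x-p_x\|_\rho^2\,d\pi(x),\qquad
\mathcal R_{\max}=\sup_P\ \mathbb E\|\hat p_P-p_P\|_\rho^2 .
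$$

## 3 Density reconstruction from perturbed embeddings

We first bound the error of reconstructing a density from an arbitrary approximation of its embedding. The only requirement on the reference sample is

$$
M\ge3,\qquad M\ge10\,\Lambda_\rho(\beta)\log M . \tag{4}
$$

**Lemma 3.1 (Lower tail of the covariance).** *Under (4), the event $\Omega=\{\hat C_\rho+\beta\succeq\frac12(C_\rho+\beta)\}$ satisfies $\Pr[\Omega^c]\le2\mathcal N_\rho(\beta)/M$.*

**Proposition 3.2 (Reconstruction error).** *Assume (4). Let $0\le f\le D$, let $\nu=S^*f$, and fix $\hat\nu\in F$. Put $\hat u=(\hat C_\rho+\beta)^{-1}\hat\nu$, and let $\hat f$ be $\hat u$ or $\Pi\hat u$, clipped to $[0,D]$. Then*

$$
\mathbb E\|\hat f-f\|_\rho^2\le4\Delta_\beta(f)+8\|W(\hat\nu-\nu)\|_F^2+\frac{18D^2\mathcal N_\rho(\beta)}{M}.
$$

The embedding error enters through the whitened norm $\|W\cdot\|_F$. In this norm the noise of one observation satisfies

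$$
\mathbb E\big[\|W(\psi(Y)-\nu_X)\|_F^2\mid X\big]\le\int\|W\psi\|_F^2\,p_X\,d\rho\le D\,\mathcal N_\rho(\beta). \tag{5}
$$

An analysis in the norm of $F$ would give $1/\beta$ in place of the effective dimension.

## 4 Risk of the conditional density operator

### 4.1 Oracle inequality and consistency

Expand $p=\sum_{i,j}c_{ij}\,e_i\otimes f_j$ in $L_2(\pi\otimes\rho)$ and put

$$
\Delta(\alpha,\beta)=\sum_{i,j}c_{ij}^2\Big(1-\frac{\lambda_i}{\lambda_i+\alpha}\cdot\frac{\eta_j}{\eta_j+\beta}\Big).
$$

**Theorem 4.1 (Oracle inequality).** *For every $\pi$, every $N\ge1$, every $\alpha>0$ and every $\beta$ satisfying (4),*

$$
\mathcal R\le32\,\Delta(\alpha,\beta)+\frac{\big(32D\,\mathcal N_\rho(\beta)+2D^2\big)\,\mathcal N_X(\alpha)}{N}+\frac{18D^2\mathcal N_\rho(\beta)}{M}.
$$

The theorem places no lower bound on $\alpha$. We need this freedom: for $a>2+1/b$ and large $M$, our choice of $\alpha$ for (1) can be far below $1/N$. At that scale $\hat C_X+\alpha$ need not be comparable to $C_X+\alpha$.

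**Corollary 4.2 (Consistency without RKHS hypotheses).** *Let $H$ be dense in $L_2(\pi)$ and $F$ dense in $L_2(\rho)$. If $\alpha,\beta\to0$, $N\alpha\beta\to\infty$ and $M\beta/\log M\to\infty$, then $\mathcal R\to0$.*

*Proof.* All $\lambda_i$ and $\eta_j$ are positive, so $\Delta(\alpha,\beta)\to0$ by dominated convergence. The bounds $\mathcal N_X\le1/\alpha$ and $\mathcal N_\rho\le\Lambda_\rho\le1/\beta$ show that (4) holds eventually and that the other terms vanish. ∎

### 4.2 Convergence rates

**Assumption 2 (Output regularity).** For some $s\in(0,1]$ we have $\sup_x\|p_x\|_{[s]}\le R$.

**Assumption 3 (Input regularity).** The operator $(\mathcal Eg)(x)=\int g\,p_x\,d\rho$ maps $F$ into $H$, and $\|\mathcal E\|_{S_q}\le B$ for some $q\in[2,\infty]$. We write $\theta=1-2/q\in[0,1]$.

The case $s=1$, $q=\infty$ is a quantitative form of the hypotheses of Schuster et al., imposed for all input distributions. Indeed, if $\mathcal E$ maps $F$ into $H$, its graph is closed, so it is bounded. Suppose also that every $p_P$ has a representative in $F$. For any sequence $(x_n)$, the map $t\mapsto\sum_nt_np_{x_n}$ from $\ell_1$ to the Hilbert space with norm $\|\cdot\|_{[1]}$ is then well defined. Its graph is closed because it is continuous into $L_2(\rho)$. Hence $\sup_x\|p_x\|_{[1]}<\infty$, and Assumption 1 holds with $D=R$ for a version of $p$.

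The case $s<1$ allows densities outside $F$. The case $q=2$ is the usual well-specified model for the CME.

**Proposition 4.3 (Approximation error).** *Under Assumptions 2 and 3,*

$$
\Delta(\alpha,\beta)\le2R^2\beta^s+B^2\,\frac\alpha\beta\,\min\{\mathcal N_X(\alpha),\mathcal N_\rho(\beta)\}^\theta .
$$

The next result is a finite sample version of the identity of Schuster et al. for a single input distribution. It uses the observable quantity $\hat\Lambda_P=\langle\mu_P,(\hat C_X+\alpha)^{-1}\mu_P\rangle_H$.

**Proposition 4.4 (Arbitrary input distribution).** *Under Assumption 3 and (4), every $P$ satisfies*

$$
\mathbb E\big[\|\hat p_P-p_P\|_\rho^2\mid X_1,\dots,X_N\big]\le4\Delta_\beta(p_P)+8\hat\Lambda_P\Big(\frac{B^2\alpha}{\beta}+\frac{D\,\mathcal N_\rho(\beta)}{N}\Big)+\frac{18D^2\mathcal N_\rho(\beta)}{M}.
$$

*Proof.* Let $v=(\hat C_X+\alpha)^{-1}\mu_P$, so that $\hat\Lambda_P=\langle v,\hat C_Xv\rangle+\alpha\|v\|_H^2$. The estimated embedding is $\hat\nu_P=N^{-1}\sum_iv(X_i)\psi(Y_i)$. Since $\nu_x=\mathcal E^*\phi(x)$, its conditional bias is

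$$
\mathcal E^*(\hat C_Xv-\mu_P)=-\alpha\mathcal E^*v .
$$

The squared whitened norm of the bias is at most $B^2\alpha^2\|v\|_H^2/\beta\le B^2\alpha\hat\Lambda_P/\beta$. By (5), the whitened variance is at most $D\mathcal N_\rho(\beta)\langle v,\hat C_Xv\rangle/N$. Now apply Proposition 3.2 conditionally on the observations. ∎

**Assumption 4 (Capacity).** There are $a,b,\kappa\ge1$ such that $\mathcal N_X(t)\le\kappa t^{-1/a}$ and $\mathcal N_\rho(t)\le\kappa t^{-1/b}$ for $0<t\le1$. If $s+1/b\le1$, we also require $\Lambda_\rho(t)\le\kappa t^{-1/b}$.

The first two bounds always hold with $a=b=\kappa=1$. For $a,b>1$ they follow from the eigenvalue decays $O(i^{-a})$ and $O(j^{-b})$. The last requirement is void when $s=1$. With $1/0=\infty$, define

$$
\gamma=\min\Big\{\frac{s+1+\theta/b}{a},\ \frac{s+1}{a-\theta}\Big\},\qquad \bar\gamma=\frac{s+1}{a-1},
$$

$$
\varepsilon(t)=\max\Big\{N^{-\frac1{s+1/b+t}},\ M^{-\frac1{s+1/b}}\Big\}.
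$$

Equivalently, $\gamma$ is the unique positive solution of

$$
a\gamma-\theta\min\{\gamma,1/b\}=s+1. \tag{6}
$$

**Theorem 4.5 (Rates of the CDO).** *Let Assumptions 1–4 hold. There is a constant $C$, depending only on the constants in these assumptions, such that the following hold for all $N,M\ge1$.*

1. *With $\beta=\varepsilon(\gamma)$ and $\alpha=\beta^{a\gamma}$, we have $\mathcal R\le C\,\varepsilon(\gamma)^s$.*
2. *Suppose also that $a>1$ and $\Lambda_X(t)\le\kappa t^{-1/a}$ for $0<t\le1$. With $\beta=\varepsilon(\bar\gamma)$ and $\alpha=\beta^{a\bar\gamma}$, we have $\mathcal R_{\max}\le C\,\varepsilon(\bar\gamma)^s$.*

Part 1 with $s=\theta=1$ is the rate (1).

### 4.3 Minimax optimality

Let $\mathbb X=[0,1]^{d_X}$ and $\mathbb Y=[0,1]^{d_Y}$. Let $H$ and $F$ be, up to equivalent norms, the $L_2$ Sobolev spaces of orders $\sigma>d_X/2$ and $\tau>d_Y/2$. This covers Laplace and Matérn kernels. Set $a=2\sigma/d_X$ and $b=2\tau/d_Y$; every pair $a,b>1$ arises in this way.

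Fix $s$, $q$, $D\ge2$, $R\ge2\|1\|_F$ and $B\ge2\|1\|_H$. Let $\mathcal P$ be the set of triples $(\pi,\rho,p)$ such that $\pi$ is arbitrary, $\rho$ has a Lebesgue density with values in $[1/2,2]$, and Assumptions 1–3 hold. Let $\mathcal P_0$ be the subset in which $\pi$ has a Lebesgue density that is at least $1/2$.

**Theorem 4.6 (Minimax rates).** *With constants independent of $N$ and $M$,*

$$
\inf_{\hat p}\sup_{\mathcal P}\mathcal R\ \asymp\ N^{-\frac{s}{s+1/b+\gamma}}+M^{-\frac{s}{s+1/b}},
$$

$$
\inf_{\hat p}\sup_{\mathcal P_0}\mathcal R_{\max}\ \asymp\ N^{-\frac{s}{s+1/b+\bar\gamma}}+M^{-\frac{s}{s+1/b}} .
$$

*The infima are over all estimators based on the two samples, and the CDO of Theorem 4.5 attains both rates. The terms in $N$ remain lower bounds when $\pi$ and $\rho$ are known to be uniform.*

For $q>2$ the exponent changes form at $a=\theta+(s+1)b$. Below this threshold the hardest instances involve more input directions than output directions, and above it the reverse holds. Under the original hypotheses the threshold is $a=2b+1$. The two minimax rates then coincide exactly when $a\ge2b+1$.

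For the integrated risk, $M\asymp N^{(s+1/b)/(s+1/b+\gamma)}=o(N)$ reference points give the best rate in $N$. No method that sees $\rho$ only through an i.i.d. sample can manage with a smaller order.

Letting $a,b\downarrow1$ shows that neither exponent in the dimension-free rate $N^{-1/5}+M^{-1/2}$ can be improved for all bounded kernels.

As an example, take Laplace kernels on two intervals, so that $a=b=2$. Under the original hypotheses the minimax rates are $N^{-4/11}+M^{-2/3}$ for $\mathcal R$ and $N^{-2/7}+M^{-2/3}$ for $\mathcal R_{\max}$.

### 4.4 Parameter choice and computation

Let $n=\min\{N,M\}$. Take $n$ further independent triples $(X_i',Y_i',Z_i')$, which at most doubles each sample. Among the estimators with $\alpha,\beta\in\{2^{-j}:0\le j\le\log^2n\}$, select one that minimizes

$$
\sum_{i=1}^n\big[\hat p(Z_i'\mid X_i')^2-2\hat p(Y_i'\mid X_i')\big].
$$

**Proposition 4.7 (Adaptation).** *Under Assumptions 1–4, the selected estimator satisfies $\mathcal R\le C\varepsilon(\gamma)^s$. Of the constants in these assumptions, it uses only $D$.*

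Let $K_X$, $L_Z$ and $L_{ZY}$ be the Gram matrices of the indicated samples. Then $\Pi\hat{\mathcal A}\mu_P=\sum_jw_j\ell(Z_j,\cdot)$ with

$$
w=M(L_Z+M\beta)^{-1}L_Z^\dagger L_{ZY}(K_X+N\alpha)^{-1}\big(\mu_P(X_i)\big)_{i\le N}.
$$

The matrix formula printed by Schuster et al. also regularizes $L_Z^\dagger$ and is normalized differently. Our results concern their operator $\hat{\mathcal A}$ and its exact restriction.

## 5 Related work

Proposition 3.3 of Schuster et al. (2020) bounds the stochastic error of unconditional reconstruction in RKHS norm. Nguyen et al. (2024) give capacity-dependent bounds for that problem. We know of no earlier convergence rate for the conditional estimator. Germain (2026) also notes that the original paper provides none.

The closest estimators with rates are those of Germain (2026) and Della Vecchia et al. (2025). Both regularize with one parameter in an RKHS on $\mathbb X\times\mathbb Y$. Their rates assume a source condition inside that space, which is $H\otimes F$ for the product kernel.

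Membership in $H\otimes F$ is strictly stronger than Assumptions 2 and 3. For example, take $p(y\mid x)=f(y-x)$ on the circle, with Sobolev orders $\sigma\le2\tau$. A Fourier expansion shows that our assumptions hold whenever $f$ has smoothness $\tau$, while $p\in H\otimes F$ requires smoothness $\sigma+\tau$. Faster rates are possible on those smaller classes, and we do not claim that the CDO is optimal there.

One can also combine the optimal CME rates of Li et al. (2022a, 2024) with the bound $\|W\|^2\le1/\beta$. For $s=1$ this gives at best $N^{-1/(2+2/(a-\theta))}$. Since $\gamma\le2/(a-\theta)$, Theorem 4.5 is polynomially faster whenever $b>1$. In the Laplace example the exponent improves from $1/4$ to $4/11$. Part 1 of Theorem 4.5 also needs no embedding condition on the input space, of the kind used for misspecified regression by Fischer and Steinwart (2020) and Li et al.

Talwai et al. (2022) study the CME under boundedness assumptions in place of Hilbert–Schmidt ones. Jin et al. (2023), Shi and Yang (2024) and Chen and Sanz-Alonso (2026) prove minimax bounds for learning linear operators. Shi and Yang use matrix packings for operator norm classes, as we do. These works do not treat the reconstruction of a density.

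Efromovich (2007) and Li et al. (2022b) give minimax rates for conditional densities, and Izbicki and Lee (2016) analyze a spectral series estimator. They assume that the density itself is regular in $x$. Assumption 3 constrains only its integrals against functions in $F$, which leads to different exponents.

Our proofs use several known techniques:

- Whitening and the effective dimension are used as in Caponnetto and De Vito (2007).
- Lemma 3.1 follows the intrinsic dimension argument of Minsker (2017).
- The projection $\Pi$ is a Nyström approximation (Rudi et al., 2015; Della Vecchia et al., 2025).
- Lemma A.1 adapts the leave-one-out analyses of Forster and Warmuth (2002), of Mourtada et al. (2021) for truncated least squares, and of Mourtada and Rosasco (2022) for ridge regression.
- Proposition 4.7 is a standard hold-out argument.

## 6 Conclusion

The clipped CDO is consistent for all bounded conditional densities when the two RKHSs are dense. For Sobolev kernels it is minimax optimal in both sample sizes under the hypotheses with which it was introduced. Restricting it to the span of the reference features does not affect the rate.

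Our bounds hold in expectation, and our lower bounds concern Sobolev kernels. Sharp deviation bounds and exact rates for Gaussian kernels remain open.

## A Supplementary material

We omit the arguments of $\mathcal N_X,\mathcal N_\rho,\Lambda_X,\Lambda_\rho$ when they are $\alpha$ or $\beta$.

### A.1 Proofs for density reconstruction

**Proof of Lemma 3.1.** Put

$$
w_j=W\psi(Z_j),\qquad \Sigma=\mathbb E\,w_j\otimes w_j,\qquad T_j=\Sigma-w_j\otimes w_j,\qquad T=\sum_jT_j .
$$

Then $\Omega^c=\{\lambda_{\max}(T)>M/2\}$. Moreover $\Sigma\preceq I$, $\operatorname{tr}\Sigma\le\mathcal N_\rho$ and $\|w_j\|^2\le\Lambda_\rho$. These three bounds survive projection of the $w_j$ onto a finite-dimensional subspace. Along an increasing sequence of subspaces with dense union, $\Omega^c$ is the increasing union of the corresponding events. We may therefore work in finite dimension.

We have $\mathbb ET_j=0$, $T_j\preceq\Lambda_\rho I$ and $\mathbb ET_j^2\preceq\Lambda_\rho\Sigma$. Let $t=2/(5\Lambda_\rho)$ and $r=M/\Lambda_\rho\ge10$. Since $(e^z-1-z)/z^2$ is increasing,

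$$
\log\mathbb Ee^{tT_j}\preceq\frac{e^{2/5}-7/5}{\Lambda_\rho^2}\,\mathbb ET_j^2\preceq\frac{\Sigma}{10\Lambda_\rho}.
$$

Independent self-adjoint matrices satisfy $\mathbb E\operatorname{tr}e^{tT}\le\operatorname{tr}\exp\sum_j\log\mathbb Ee^{tT_j}$ (Tropp, 2012, Lemma 3.4). Hence

$$
\mathbb E\operatorname{tr}(e^{tT}-tT-I)\le\operatorname{tr}(e^{r\Sigma/10}-I)\le\mathcal N_\rho\,e^{r/10},
$$

where the last step uses convexity and $0\preceq\Sigma\preceq I$. The trace on the left is nonnegative. On $\Omega^c$ it is at least $e^{r/5}-r/5-1\ge e^{r/5}/2$. Markov's inequality and (4) give $\Pr[\Omega^c]\le2\mathcal N_\rho e^{-r/10}\le2\mathcal N_\rho/M$. ∎

**Proof of Proposition 3.2.** Let $u=(C_\rho+\beta)^{-1}\nu$ be the minimizer in (2). Then

$$
\hat u-u=(\hat C_\rho+\beta)^{-1}\xi,\qquad \xi=\hat\nu-\nu+(C_\rho-\hat C_\rho)u .
$$

The last summand of $\xi$ is a centered average of $M$ independent terms. Using $u^2\le2D^2+2(u-f)^2$ and $M\ge10\Lambda_\rho$, we get

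$$
\begin{aligned}
\mathbb E\|W\xi\|_F^2&\le\|W(\hat\nu-\nu)\|_F^2+\frac1M\int u^2\|W\psi\|_F^2\,d\rho\\
&\le\|W(\hat\nu-\nu)\|_F^2+\frac{2D^2\mathcal N_\rho}{M}+\frac15\|u-f\|_\rho^2 .
\end{aligned}\tag{7}
$$

Write $|v|^2=\langle v,(\hat C_\rho+\beta)v\rangle$. On $\Omega$ we have $\|v\|_\rho^2\le2|v|^2$ for all $v\in F$, and $|\hat u-u|^2\le2\|W\xi\|_F^2$. The projection $\Pi$ commutes with $\hat C_\rho$, and $\hat C_\rho(I-\Pi)=0$. Therefore

$$
|\Pi\hat u-u|^2=|\Pi(\hat u-u)|^2+\beta\|(I-\Pi)u\|_F^2\le|\hat u-u|^2+\beta\|u\|_F^2 .
$$

For $v\in\{\hat u,\Pi\hat u\}$ it follows that, on $\Omega$,

$$
\|v-f\|_\rho^2\le4|v-u|^2+2\|u-f\|_\rho^2\le8\|W\xi\|_F^2+4\beta\|u\|_F^2+2\|u-f\|_\rho^2 .
$$

Clipping does not increase the left side. On $\Omega^c$ the clipped squared error is at most $D^2$. Take expectations and apply (7), (2) and Lemma 3.1. ∎

### A.2 Proofs of the upper bounds

**Lemma A.1 (Leave-one-out bound).** *Let $(X_i,V_i)_{i=0}^N$ be i.i.d., with $X_i\sim\pi$ and $V_i$ square integrable in a separable Hilbert space. Let $m(x)=\mathbb E[V_0\mid X_0=x]$, with coordinates $m_j$ in an orthonormal basis. Suppose that $\mathbb E[\|V_0-m(X_0)\|^2\mid X_0]\le v^2$. Put*

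$$
\hat m(x)=\frac1N\sum_{i=1}^N\langle\phi(X_i),(\hat C_X+\alpha)^{-1}\phi(x)\rangle V_i,\qquad 
\Delta^X_\alpha(m)=\sum_{i,j}\frac{\alpha}{\lambda_i+\alpha}\langle m_j,e_i\rangle_\pi^2 .
$$

*Then the event $\Gamma=\{\hat\Lambda_{X_0}\le N\}$ satisfies*

$$
\Pr[\Gamma^c]\le\frac{2\mathcal N_X}{N},\qquad 
\mathbb E\big[1_\Gamma\|\hat m(X_0)-m(X_0)\|^2\big]\le4\Delta^X_\alpha(m)+\frac{4v^2\mathcal N_X}{N}.
$$

*Proof.* Let $K$ be the Gram matrix of $X_0,\dots,X_N$. Put $Q=K(K+N\alpha)^{-1}$ and $C_+=N^{-1}\sum_{i=0}^N\phi(X_i)\otimes\phi(X_i)$. Then $0\preceq Q\preceq I$ and

$$
Q_{il}=N^{-1}\langle\phi(X_i),(C_++\alpha)^{-1}\phi(X_l)\rangle .
$$

The map $A\mapsto\operatorname{tr}A(A+\alpha)^{-1}$ is concave on positive trace class operators, and $\mathbb EC_+=(1+1/N)C_X$. Hence $\mathbb E\operatorname{tr}Q\le(1+1/N)\mathcal N_X$. By exchangeability,

$$
\mathbb EQ_{00}\le\mathcal N_X/N. \tag{8}
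$$

Let $t=\hat\Lambda_{X_0}/N$. The Sherman–Morrison formula gives

$$
(\hat C_X+\alpha)^{-1}\phi(X_0)=(1+t)(C_++\alpha)^{-1}\phi(X_0),\qquad Q_{00}=\frac t{1+t}.
$$

Thus $\Gamma^c=\{Q_{00}>1/2\}$, and the first claim follows from (8).

Write $\mathbf m=(m(X_i))_{i=0}^N$. The same identities give

$$
\hat m(X_0)-m(X_0)=(1+t)\Big[((Q-I)\mathbf m)_0+\sum_{i=1}^NQ_{0i}\big(V_i-m(X_i)\big)\Big].
$$

Given all covariates, the terms of the last sum are independent and centered. Also $\sum_iQ_{0i}^2\le Q_{00}$. On $\Gamma$, the conditional second moment is therefore at most

$$
4\|((I-Q)\mathbf m)_0\|^2+4v^2Q_{00}.
$$

For each coordinate $j$,

$$
\|(I-Q)\mathbf m_j\|^2\le\mathbf m_j^\top(I-Q)\mathbf m_j=\min_{h\in H}\Big\{\sum_{i=0}^N\big(h(X_i)-m_j(X_i)\big)^2+N\alpha\|h\|_H^2\Big\}.
$$

The expectation of the right side is at most $(N+1)\min_h\{\|h-m_j\|_\pi^2+\alpha\|h\|_H^2\}$. Sum over $j$, and use exchangeability and the input version of (2). This gives $\mathbb E\|((I-Q)\mathbf m)_0\|^2\le\Delta^X_\alpha(m)$. Together with (8), it proves the second claim. ∎

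**Proof of Theorem 4.1.** Apply Lemma A.1 to $V_i=W\psi(Y_i)$, where $(X_0,Y_0)$ is an independent copy. By (5) we may take $v^2=D\mathcal N_\rho$. With $\hat\nu_x=\hat C_{YX}(\hat C_X+\alpha)^{-1}\phi(x)$, we have $\hat m(x)=W\hat\nu_x$ and

$$
m(x)=W\nu_x=\sum_{j:\eta_j>0}\Big(\frac{\eta_j}{\eta_j+\beta}\Big)^{1/2}\langle p_x,f_j\rangle_\rho\,g_j .
$$

Consequently $\Delta(\alpha,\beta)=\Delta_1+\Delta_2$, where

$$
\begin{aligned}
\Delta_1&=\int\Delta_\beta(p_x)\,d\pi(x)=\sum_{i,j}c_{ij}^2\frac{\beta}{\eta_j+\beta},\\
\Delta_2&=\Delta_\alpha^X(m)=\sum_{i,j}c_{ij}^2\frac{\eta_j}{\eta_j+\beta}\cdot\frac{\alpha}{\lambda_i+\alpha}.
\end{aligned}\tag{9}
$$

We have $\mathcal R=\mathbb E\|\hat p_{X_0}-p_{X_0}\|_\rho^2$. On $\Gamma^c$, bound the loss by $D^2$. On $\Gamma$, apply Proposition 3.2 conditionally on $X_0$ and the observations, which are independent of the reference sample. This yields

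$$
\mathcal R\le\frac{2D^2\mathcal N_X}{N}+4\Delta_1+8\Big(4\Delta_2+\frac{4D\mathcal N_\rho\mathcal N_X}{N}\Big)+\frac{18D^2\mathcal N_\rho}{M},
$$

which implies the claim. ∎

**Proof of Proposition 4.3.** We use (9). By (3), $\Delta_1\le R^2\beta^s$. The terms of $\Delta_2$ with $\eta_j\le\beta$ sum to at most $\Delta_1$.

Let $\mathcal J=\{j:\eta_j>\beta\}$, so that $|\mathcal J|\le2\mathcal N_\rho$. Let $\Pi_{\mathcal J}$ be the projection onto the span of $(g_j)_{j\in\mathcal J}$, and put $G=C_X(C_X+\alpha)^{-1}$. We have

$$
\langle\mathcal Eg_j,e_i\rangle_\pi=\eta_j^{1/2}c_{ij},\qquad 
\sum_i\frac{\langle h,e_i\rangle_\pi^2}{\lambda_i+\alpha}=\langle h,Gh\rangle_H\quad(h\in H).
$$

The remaining terms of $\Delta_2$ therefore sum to

$$
\sum_{j\in\mathcal J}\frac{\alpha}{\eta_j+\beta}\langle\mathcal Eg_j,G\mathcal Eg_j\rangle_H\le\frac{\alpha}{2\beta}\|G^{1/2}\mathcal E\Pi_{\mathcal J}\|_{S_2}^2 .
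$$

Both outer factors are contractions. They satisfy $\|G^{1/2}\|_{S_{2/\theta}}^2\le\mathcal N_X^\theta$ and $\|\Pi_{\mathcal J}\|_{S_{2/\theta}}^2\le(2\mathcal N_\rho)^\theta$, where zeroth powers equal $1$. Since $1/2=1/q+\theta/2$, we may apply Hölder's inequality for Schatten norms to either factor. This gives

$$
\|G^{1/2}\mathcal E\Pi_{\mathcal J}\|_{S_2}^2\le B^2\min\{\mathcal N_X,2\mathcal N_\rho\}^\theta\le2B^2\min\{\mathcal N_X,\mathcal N_\rho\}^\theta .
$$

Adding the three contributions proves the claim. ∎

**Proof of Theorem 4.5.** In both parts $\beta\ge M^{-1/(s+1/b)}$. If $s+1/b>1$, then $\Lambda_\rho\le1/\beta\le M^{1/(s+1/b)}$. Otherwise $\Lambda_\rho\le\kappa M^{1/(sb+1)}$. In each case the exponent is below $1$, so (4) holds for all $M$ above a constant $M_0$. For $M\le M_0$ the claims are trivial, because the risks are at most $D^2$ and $\beta^s\ge1/M_0$.

*Part 1.* We have $\mathcal N_X\le\kappa\beta^{-\gamma}$ and $\mathcal N_\rho\le\kappa\beta^{-1/b}$. Theorem 4.1 and Proposition 4.3 give

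$$
\mathcal R\le C\Big(\beta^s+\beta^{a\gamma-1-\theta\min\{\gamma,1/b\}}+\frac{\beta^{-\gamma-1/b}}{N}+\frac{\beta^{-1/b}}{M}\Big).
$$

The second term equals $\beta^s$ by (6). The last two are at most $\beta^s$ by the definition of $\varepsilon(\gamma)$.

*Part 2.* Here $\Lambda_X\le\kappa\beta^{-\bar\gamma}\le\kappa N^{\bar\gamma/(s+1/b+\bar\gamma)}$. As above, we may assume that $N\ge3$ and $N\ge10\Lambda_X\log N$. Apply Lemma 3.1 to the covariates. Outside an event of probability at most $2\Lambda_X/N$, every $P$ satisfies

$$
\hat\Lambda_P\le2\langle\mu_P,(C_X+\alpha)^{-1}\mu_P\rangle\le2\Lambda_X,
$$

where the last step is Jensen's inequality. Jensen's inequality also gives $\|p_P\|_{[s]}\le R$. Bound the loss by $D^2$ on the exceptional event, and use Proposition 4.4 and (3) elsewhere. We obtain

$$
\mathcal R_{\max}\le C\Big(\beta^s+\beta^{(a-1)\bar\gamma-1}+\frac{\beta^{-\bar\gamma-1/b}}{N}+\frac{\beta^{-1/b}}{M}\Big)\le4C\beta^s .
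$$

This proves part 2. ∎

**Proof of Proposition 4.7.** Condition on the training samples, and let $L$ be the number of candidates. For a candidate $g$ put

$$
\zeta_g=(g^2-p^2)(Z'\mid X')-2(g-p)(Y'\mid X'),\qquad r_g=\|g-p\|_{\pi\otimes\rho}^2 .
$$

Then $\mathbb E\zeta_g=r_g$, $|\zeta_g|\le3D^2$ and $\mathbb E\zeta_g^2\le16D^2r_g$. Take $t=1/(32D^2)$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb Ee^{-t\zeta_g}\le e^{-tr_g/2}$.

The validation mean $\bar\zeta_g$ thus satisfies $\mathbb Ee^{nt(r_g/2-\bar\zeta_g)}\le1$. It follows that $\mathbb E\max_g(r_g/2-\bar\zeta_g)\le(\log L)/(nt)$. The selected candidate $\hat g$ minimizes $\bar\zeta_g$, so

$$
\mathbb Er_{\hat g}\le2\min_gr_g+\frac{64D^2\log L}{n}.
$$

Since $\varepsilon(\gamma)\ge n^{-1/(s+1/b)}$, the last term is $O(\varepsilon(\gamma)^s)$. For the same reason, once $n$ exceeds a constant, the grid contains the parameters of part 1 of Theorem 4.5 rounded up to powers of two. Rounding changes only the constants in that proof. Now take expectations over the training samples. For bounded $n$ the claim is trivial. ∎

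### A.3 Proof of Theorem 4.6

Constants $C$ below do not depend on $N$, $M$ or the small constant $c$.

**Upper bounds.** We verify the capacity conditions with two standard facts; see Edmunds and Triebel (1996) and Steinwart et al. (2009).

First, the dyadic entropy numbers of the embedding $H\to C([0,1]^{d_X})$ are $O(i^{-\sigma/d_X})$. The $i$th singular value of an operator between Hilbert spaces is at most twice its $i$th entropy number. Hence the ordered eigenvalues of $C_X$ are at most $Ci^{-a}$, uniformly in $\pi$. This gives $\mathcal N_X(t)\le Ct^{-1/a}$.

Second, the interpolation inequality $\|g\|_\infty\le C\|g\|_{L_2}^{1-1/b}\|g\|_F^{1/b}$ holds. If $\rho$ has density at least $1/2$, it implies

$$
g(y)^2\le Ct^{-1/b}\big(\|g\|_\rho^2+t\|g\|_F^2\big)\qquad(g\in F).
$$

Equivalently, $\Lambda_\rho(t)\le Ct^{-1/b}$. In the same way, $\Lambda_X(t)\le Ct^{-1/a}$ on $\mathcal P_0$. Theorem 4.5 now gives both upper bounds.

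The lower bounds use three tools.

**Fano's inequality.** Suppose that $L\ge16$ hypotheses have targets at mutual distance at least $\delta$ in a Hilbert space. Suppose that each sample law has Kullback–Leibler divergence at most $\frac14\log L$ from one fixed law. Then every estimator has mean squared error at least $\delta^2/8$ under some hypothesis (see Tsybakov, 2009, Chapter 2). We bound the divergence of each observation by its $\chi^2$ divergence.

**Sign matrices.** If $IJ\ge64$, there is a set $\mathcal S_{I,J}\subset\{\pm1\}^{I\times J}$ with the following properties:

- $\log|\mathcal S_{I,J}|\ge IJ/16$;
- any two elements differ in at least $IJ/4$ entries;
- every element $\Xi$ satisfies

$$
\|\Xi\|_{S_q}^2\le C\,IJ\min\{I,J\}^{-\theta}. \tag{10}
$$

Indeed, at least half of all sign matrices have squared operator norm at most $C\max\{I,J\}$ (Vershynin, 2018, Theorem 4.4.5). These satisfy (10), because their rank is at most $\min\{I,J\}$. By Hoeffding's inequality, a Hamming ball of radius $IJ/4$ contains at most a fraction $e^{-IJ/8}$ of all sign matrices. Greedy selection therefore yields at least $\frac12e^{IJ/8}\ge e^{IJ/16}$ matrices.

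**Bump functions.** Fix an integer $m$ with $2m\ge\max\{\sigma,\tau\}$. In dimension $d$, take a nonzero $\omega^0\in C_c^\infty((0,1)^d)$ that is odd under the reflection $y_1\mapsto1-y_1$. Put $\omega=(\nabla^2)^m\omega^0$, scaled so that $\int\omega^2=1$. Then $\omega$ is also odd, so $\int\omega=0$.

For $J=n^d$, let $\omega_1,\dots,\omega_J$ be the functions $\omega(n\,\cdot-z)$ with $z\in\{0,\dots,n-1\}^d$. They have disjoint supports and $\int\omega_j^2=1/J$. In the Sobolev spaces $H^r(\mathbb R^d)$,

$$
\Big\|\sum_jv_j\omega_j\Big\|_{H^r}^2\le C\,J^{2r/d-1}\|v\|^2\qquad(|r|\le2m). \tag{11}
$$

For $r=2m$ this follows by differentiating on the disjoint supports. For $r=-2m$ it holds because the sum equals $n^{-2m}(\nabla^2)^m$ applied to a function of $L_2$ norm at most $CJ^{-1/2}\|v\|$. Hölder's inequality for the Fourier transform gives the intermediate orders.

We write $\omega_1,\dots,\omega_J$ for such functions on $\mathbb Y$, and $\chi_1,\dots,\chi_I$ for such functions on $\mathbb X$. Define $U:\mathbb R^I\to H$ and $V:F\to\mathbb R^J$ by

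$$
Uv=\sum_iv_i\chi_i,\qquad Vg=\Big(\int g\,\omega_j\,dy\Big)_{j\le J}.
$$

For $U$, use (11) with $r=\sigma$. For $V$, extend $g$ to $\mathbb R^{d_Y}$ and use duality and (11) with $r=-\tau$. This gives

$$
\|U\|^2\le CI^{a-1},\qquad\|V\|^2\le CJ^{-b-1}. \tag{12}
$$

Each construction below specifies some $\varepsilon\in(0,1]$. We take $J$ to be the least $d_Y$th power of an integer with $J\ge64\varepsilon^{-1/b}$. We put $\delta=c\,\varepsilon^{s/2}$ for a small constant $c>0$. By (3) and (11), for all signs and all admissible $\rho$,

$$
\|1\|_{[s]}\le\|1\|_F,\qquad \delta\Big\|\sum_j\pm\omega_j\Big\|_{[s]}\le C\delta J^{sb/2}\le Cc . \tag{13}
$$

The rank-one operator $\mathcal E_0g=(\int g\,dy)\,1$ has all Schatten norms at most $\|1\|_H$.

**The term in $N$ for $\mathcal R$.** Let $\pi$ and $\rho$ be uniform. Put $\varepsilon=N^{-1/(s+1/b+\gamma)}$, and let $I$ be the least $d_X$th power with $I\ge\varepsilon^{-\gamma}$. For $\Xi\in\mathcal S_{I,J}$ set

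$$
p^\Xi(y\mid x)=1+\delta\sum_{i,j}\Xi_{ij}\,\chi_i(x)\,\omega_j(y).
$$

For small $c$ this is a conditional density with values in $[1/2,2]$. At most one $\chi_i$ is nonzero at any $x$, so (13) gives Assumption 2.

The conditional expectation operator is $\mathcal E_0+\delta\,U\Xi V$. By (10), (12) and (6),

$$
\|\delta\,U\Xi V\|_{S_q}^2\le C\delta^2I^aJ^{-b}\min\{I,J\}^{-\theta}\le Cc^2\varepsilon^{\,s-a\gamma+1+\theta\min\{\gamma,1/b\}}=Cc^2 .
$$

Thus Assumption 3 holds for small $c$.

Distinct hypotheses are at distance at least $\delta$ in $L_2(\pi\otimes\rho)$. Their divergence from the model $p=1$ is at most

$$
N\delta^2=c^2\varepsilon^{-\gamma-1/b}\le c^2IJ .
$$

For $c\le1/8$, Fano's inequality gives $\sup\mathcal R\ge c^2\varepsilon^s/8$.

**The term in $N$ for $\mathcal R_{\max}$.** Keep $\pi$ and $\rho$ uniform, and define $\varepsilon$ and $I$ as above with $\bar\gamma$ in place of $\gamma$. For $\Xi\in\mathcal S_{1,J}$ set

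$$
p^\Xi(y\mid x)=1+\delta\,\chi_1(x)\sum_j\Xi_j\,\omega_j(y).
$$

Assumptions 1 and 2 hold as before. The perturbation of $\mathcal E_0$ has rank one. By (12), its squared norm is at most

$$
C\delta^2I^{a-1}J^{-b}\le Cc^2\varepsilon^{\,s-(a-1)\bar\gamma+1}=Cc^2,
$$

so Assumption 3 holds for every $q$.

Choose $x_0$ with $|\chi_1(x_0)|\ge1$. The densities $p^\Xi_{x_0}$ are at mutual distance at least $\delta$ in $L_2(\rho)$. The divergence from the model $p=1$ is at most $N\delta^2/I\le c^2J$. Fano's inequality with $P=\delta_{x_0}$ gives $\sup\mathcal R_{\max}\ge c^2\varepsilon^s/8$.

**The term in $M$.** Let $\pi$ be uniform and put $\varepsilon=M^{-1/(s+1/b)}$. For $\Xi\in\mathcal S_{1,J}$ let $h^\Xi=1+\delta\sum_j\Xi_j\omega_j$. Since $\omega$ is odd,

$$
z=\int\frac{dy}{h^\Xi}=\int\frac{dy}{1-\delta^2\omega^2}\in[1,1+C\delta^2]
$$

does not depend on $\Xi$. Set

$$
p^\Xi(y\mid x)=z\,h^\Xi(y),\qquad\rho^\Xi(dy)=\frac{dy}{z\,h^\Xi(y)} .
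$$

Then $\rho^\Xi$ is a probability measure. For small $c$, both $p^\Xi$ and the density of $\rho^\Xi$ take values in $[1/2,2]$, and (13) gives Assumption 2. Under every hypothesis $Y$ is uniform and independent of $X$. Hence $\mathcal E=\mathcal E_0$, Assumption 3 holds, and the observations carry no information about $\Xi$.

The law of the reference sample has divergence at most $CM\delta^2\le Cc^2J$ from the uniform law. The targets are at mutual distance at least $\delta$ in the Lebesgue $L_2$ norm, and $\|\cdot\|_{\rho^\Xi}^2\ge\frac12\|\cdot\|_{L_2}^2$. For small $c$, Fano's inequality bounds both worst-case risks below by $c^2\varepsilon^s/16$.

All the hypotheses constructed above lie in $\mathcal P_0\subset\mathcal P$. For each risk, the larger of the two lower bounds is at least half their sum. This proves the theorem. ∎
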